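# A Short Proof of the Convergence of PS-BAX via Probability Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem of Cheng, Astudillo, Desautels and Yue for PS-BAX, a posterior sampling method that estimates a target set defined by an unknown function. The theorem says that, on a finite domain, the posterior concentrates almost surely on any complement-independent target set. The original proof determines which sets are sampled, and which points are evaluated, infinitely often. We replace that analysis with one identity: the largest posterior variance on the true target set has the same distribution as the largest posterior variance on the sampled one. The resulting proof has three short steps and needs no auxiliary lemma. It covers the full theorem, including singular priors and noiseless observations, and it carries over to compact domains.

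## 1 Introduction

Optimization, level set estimation and top-$k$ selection all ask for a subset of the domain of a function that may be costly to evaluate. The PS-BAX method of Cheng et al. [1] treats these tasks in one way. It draws a function from the posterior, computes the target set of the draw, and evaluates the most uncertain point of that set. The main theorem of [1] shows that this rule identifies the true target set in the limit, under a condition called complement independence.

The proof in [1] follows individual candidate sets through time. It shows that each candidate of positive limiting probability is sampled infinitely often, that the function is learned on the union of these candidates, and finally that the target is measurable with respect to the data.

We observe that no candidate needs to be followed. The largest variance on the sampled set tends to zero, because that is where the method evaluates. The sampled set is distributed like the true one, so the largest variance on the true target set also tends to zero. Complement independence then leaves the limiting posterior only one possible target.

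This note contributes the following:

- A complete three-step proof of the convergence theorem of [1], under the original hypotheses. It uses the variance update for one Gaussian observation, Lévy's upward theorem, and conditional distributions.
- An extension, by the same three steps, to continuous Gaussian processes on compact metric spaces.

## 2 Related Work

Bayesian algorithm execution was introduced by Neiswanger et al. [2]. PS-BAX, complement independence, and Theorem 1 and Corollary 1 below are due to Cheng et al. [1], whose proof is the only earlier one we know. We keep two of their ideas. The first is to pass to the limiting posterior by martingale convergence, a method that goes back to Doob [3]. The second is to apply complement independence on a set that contains the target and on which the function is known. Our choice of that set differs from theirs, as does our proof of its two properties.

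Probability matching is the principle that a posterior sample can replace the truth inside any statistic built from past data. It underlies the regret analyses of Russo and Van Roy [4] and Osband et al. [5]. We apply it to the maximal variance over a set. For bandits with countably many actions, Kalkanlı and Özgür [6] combine it with Lévy's theorem to show that Thompson sampling identifies the optimal action, assuming sublinear Bayesian regret.

Bect et al. [7] prove consistency of stepwise uncertainty reduction designs for Gaussian processes. They use the fact that, when uncertainty converges, the gain from one more observation must vanish. Our first step is an elementary instance of that idea.

## 3 Convergence of PS-BAX via Probability Matching

**Problem Setting.** A base algorithm $\mathcal A$ assigns to each function $g:\mathbb X\to\mathbb R$ a target set $\mathcal O_{\mathcal A}(g)\subset\mathbb X$. This map is measurable, as is implicit in [1]. We wish to learn $T=\mathcal O_{\mathcal A}(f)$ for an unknown function $f$.

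**Probabilistic Model.** As in [1], $f$ is drawn from a Gaussian process prior, whose covariance may be singular. Evaluations have the form $y_n=f(x_n)+\epsilon_n$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma^2\ge0$. Let $\mathcal F_n$ be generated by the data available before iteration $n$, including any initial dataset. We write $\mathbf P_n$ for probability given $\mathcal F_n$, and $\mu_n$ and $v_n$ for the mean and variance functions of the Gaussian posterior.

**PS-BAX.** Iteration $n$ proceeds as follows.

1. Using fresh randomness, draw $\tilde f_n$ from the posterior given $\mathcal F_n$, and set $X_n=\mathcal O_{\mathcal A}(\tilde f_n)$.
2. Evaluate a point $x_n\in\arg\max_{x\in X_n}v_n(x)$, which is also a point of maximal posterior entropy in $X_n$.

Ties, and the choice of $x_n$ when $X_n$ is empty, may be settled by any measurable rule based on the data, the draw and fresh randomness. A maximum over the empty set is taken to be $0$.

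We need two properties of this procedure. First, by construction,

$$X_n\text{ and }T\text{ have the same conditional distribution given }\mathcal F_n.\tag{1}$$

Second, $x_n$ is conditionally independent of $f$ given $\mathcal F_n$, so the usual update of a normal variable observed in normal noise applies:

$$v_n(x_n)-v_{n+1}(x_n)=\frac{v_n(x_n)^2}{v_n(x_n)+\sigma^2}\qquad\text{whenever }v_n(x_n)>0.\tag{2}$$

**The Earlier Proof and What It Requires.** The argument of [1] works with the union of all sets that have positive limiting posterior probability of being the target. Besides martingale convergence, it relies on four facts:

- Each such set is sampled infinitely often. This is an implicit use of the conditional Borel–Cantelli lemma.
- The variance vanishes at points evaluated infinitely often, and hence throughout sets sampled infinitely often.
- The posterior mean converges to $f$ on these sets. For this, [1] invokes a convergence theorem for random Gaussian measures [7, Proposition 2.9].
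- A target that is determined by the values of $f$ on a random set is measurable with respect to that set and those values. This is used without a separate proof.

Our proof uses none of the four. We work with the zero set of the limiting variance. The function is known there by definition, and (1) and (2) show that this set contains the target. We then apply complement independence with the data held fixed, so the measurability question does not arise.

**Convergence of PS-BAX.** The following condition is the one introduced in [1].

**Definition 1.** The target set is *complement-independent* if $\mathcal O_{\mathcal A}(g)=\mathcal O_{\mathcal A}(g')$ for any two functions $g,g'$ that agree on some set containing $\mathcal O_{\mathcal A}(g)\cup\mathcal O_{\mathcal A}(g')$.

Sets of maximizers and superlevel sets have this property. Theorem 1 is the main theorem of [1], Corollary 1 is its consequence for estimation, and Theorem 2 is our extension. All three are proved in Appendix A.

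**Theorem 1** (Cheng et al. [1]). *Let $\mathbb X$ be finite, let the target set be complement-independent, and let $f$ be drawn from the prior. Under PS-BAX, for every $X\subset\mathbb X$,*

$$\lim_{n\to\infty}\mathbf P_n(T=X)=\mathbf 1\{T=X\}\quad\text{almost surely.}$$

**Corollary 1** (Cheng et al. [1]). *In the same setting, let $T_n\in\arg\max_{X\subset\mathbb X}\mathbf P_n(T=X)$. Almost surely, $T_n=T$ for all large $n$.*

For a compact metric space $\mathbb X$, let $\mathcal K$ be the space of its compact subsets with the Hausdorff topology, in which the empty set is isolated.

**Theorem 2.** *Let $\mathbb X$ be a compact metric space, and let $f$ be drawn from a Gaussian process prior with continuous sample paths. Let $\mathcal O_{\mathcal A}:C(\mathbb X)\to\mathcal K$ be Borel and complement-independent. Under PS-BAX, for every Borel set $\mathcal B\subset\mathcal K$,*

$$\lim_{n\to\infty}\mathbf P_n(T\in\mathcal B)=\mathbf 1\{T\in\mathcal B\}\quad\text{almost surely.}$$

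## 4 Conclusion

PS-BAX removes all uncertainty from the sets it samples, and probability matching transfers this property to the true target set. This gives a direct proof of the theorem of Cheng et al. The proof never requires a set or a point to be selected twice, which is why it also works on continuous domains. Like the original, it assumes a well-specified prior and gives no rate of convergence.

## Appendix A: Proofs of Theorems 1 and 2

Write $\mathcal F_\infty=\sigma(\bigcup_n\mathcal F_n)$, and let $\|\cdot\|$ be the supremum norm on $\mathbb X$. We use two textbook facts.

**(L)** *Lévy's upward theorem* [8, Theorem 4.6.8]. If $Z$ is integrable, then $\mathbf E[Z\mid\mathcal F_n]\to\mathbf E[Z\mid\mathcal F_\infty]$ almost surely.

**(D)** *Conditional distributions* [9, Theorems 6.3 and 6.4]. A random element $f$ of a Polish space has a regular conditional distribution $\pi$ given $\mathcal F_\infty$. For measurable $\varphi\ge0$ and $\mathcal F_\infty$-measurable $W$, we have $\mathbf E[\varphi(f,W)\mid\mathcal F_\infty]=\int\varphi(g,W)\,\pi(dg)$ almost surely.

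Thus $\pi$ is the posterior given all the data. Let $\mu_\infty$ and $v_\infty$ be its mean and variance functions. We do not need to know that $\pi$ is Gaussian.

### A.1 Proof of Theorem 1

*Step 1: the variance vanishes on the sampled sets.* Applying (L) to $f(x)$ and $f(x)^2$ at each of the finitely many points $x$ gives $\|v_n-v_\infty\|\to0$ almost surely. Put $s_n=\max_{x\in X_n}v_n(x)$. If $s_n\ge\delta>0$, then $s_n=v_n(x_n)$, and (2) gives

$$\|v_n-v_{n+1}\|\ \ge\ \frac{s_n^2}{s_n+\sigma^2}\ \ge\ \frac{\delta^2}{\delta+\sigma^2}.$$

The left side tends to $0$, so $s_n\to0$ almost surely.

*Step 2: the variance vanishes on the true target set.* Since $v_n$ is $\mathcal F_n$-measurable, (1) gives the equality in distribution

$$\max_{x\in T}v_n(x)\ \overset{d}{=}\ \max_{x\in X_n}v_n(x).$$

By Step 1, the left side converges almost surely to $\max_{x\in T}v_\infty(x)$, and the right side to $0$. The two limits have the same distribution, so $\max_{x\in T}v_\infty(x)=0$ almost surely.

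*Step 3: the limiting posterior allows only one target.* Let $S=\{x:v_\infty(x)=0\}$. For almost every realization of the data, $\pi$-almost every function $g$ satisfies

$$\mathcal O_{\mathcal A}(g)\subset S\qquad\text{and}\qquad g=\mu_\infty\ \text{ on }S.\tag{3}$$

The inclusion follows from Step 2 and (D), with $W=v_\infty$ and $\varphi(g,v)=\max_{x\in\mathcal O_{\mathcal A}(g)}|v(x)|$. The equality holds because $g(x)$ has variance zero under $\pi$ for each $x\in S$.

Fix such a realization. Any two functions satisfying (3) agree on $S$, which contains both of their target sets. By Definition 1, they have the same target set. Hence

$$Q:=\mathbf P(T=X\mid\mathcal F_\infty)=\pi\{g:\mathcal O_{\mathcal A}(g)=X\}\in\{0,1\}\quad\text{almost surely.}$$

It follows that $\mathbf E[(\mathbf 1\{T=X\}-Q)^2]=\mathbf E[Q(1-Q)]=0$. By (L), $\mathbf P_n(T=X)\to Q=\mathbf 1\{T=X\}$ almost surely. ∎

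*Proof of Corollary 1.* Almost surely, the limit in Theorem 1 holds for all of the finitely many sets $X$ at once. The posterior probability of the true target then eventually exceeds $1/2$, which makes it the unique maximizer. ∎

### A.2 Proof of Theorem 2

The space $C(\mathbb X)$ is a separable Banach space, so (D) applies. The map $(A,h)\mapsto\max_{x\in A}h(x)$ is continuous on $\mathcal K\times C(\mathbb X)$, so the maxima in Section A.1 remain measurable. Beyond this, finiteness of $\mathbb X$ was used in two places.

The first was the uniform convergence in Step 1. Fact (L) holds, with almost sure convergence in norm, for integrable random elements of a separable Banach space [10, Section 3.3]. By Fernique's theorem, the norm of a Gaussian element of such a space has finite moments of all orders [11, Section 2.8]. So $f$ and $f^2$ are integrable elements of $C(\mathbb X)$. Consequently, the functions

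$$\mu_n=\mathbf E[f\mid\mathcal F_n],\qquad v_n=\mathbf E[f^2\mid\mathcal F_n]-\mu_n^2\qquad(1\le n\le\infty)$$

are continuous, and $\|v_n-v_\infty\|\to0$ almost surely.

The second was the equality in (3), which must hold at all points of $S$ simultaneously. With the data fixed, choose a countable dense subset of $S$. Then $\pi$-almost every $g$ agrees with $\mu_\infty$ on that subset, and therefore on $S$ by continuity.

The three steps now apply as written, with the event $\{T\in\mathcal B\}$ in place of $\{T=X\}$. ∎
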